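# A Short Proof of the Dynamic Regret Bound for Zeroth-Order Online Distributed Optimization with Strongly Pseudoconvex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract** Yan, Ma and Lu stated an expected dynamic regret bound of order $T^{5/6}\sqrt{(1+\Gamma_T)\ln T}$ for a distributed algorithm with single-point feedback and strongly pseudoconvex costs, where $\Gamma_T$ is the path length of the minimizers. We give a short, self-contained proof of this bound, which also removes the logarithm. The optimality condition of the update contains a sum of squared distances between neighbors, and a path argument shows that this sum absorbs all disagreement among the agents. No estimate on products of weight matrices is needed. The printed statement needs corrections, notably to one step-size exponent and to the additive constant, and an example shows that they are unavoidable.

**Keywords** online distributed optimization; dynamic regret; strongly pseudoconvex function; single-point gradient estimator; three-point inequality

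## 1 Introduction

Many distributed optimization methods combine local averaging with a projected gradient step [1]. When the costs change over time, such a method is compared with the moving minimizer, and its dynamic regret is bounded through the distance that the minimizer travels [2, 3]. Lu, Jing and Wang [4] treated strongly pseudoconvex global costs with exact gradients.

If only one function value is observed in each round, the gradient can be estimated by a random perturbation [5]. Li and Assaad [6] analyzed such an estimator on time-varying networks with a fixed convex objective, and Hua et al. [7] studied an online method with residual feedback. Yan, Ma and Lu [8] combined the estimator of [6] with the problem of [4]. Their Theorem 1 is the subject of this paper.

The analyses in [6–8] rely on the geometric convergence of products of weight matrices. In [8], the iteration is unrolled to bound the distance from each agent to the network average, and also its square. These bounds are inserted into a second recursion, and the resulting double sums are estimated. Recently, Alghunaim [9] avoided unrolling for gradient tracking by constructing a time-varying norm, with contraction of the matrix products as a hypothesis.

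Our proof uses neither matrix products nor the network average, and it never establishes a rate of consensus. We write the update as a proximal step toward all the neighbors separately. A single inequality then gives both progress toward the minimizer and a sum of squared distances along the communication links. Connectivity is used only to supply a path made of these links.

The tools themselves are known. Lemma 1 uses the three-point inequality [10] and Zinkevich's telescoping argument [2]. The dissipation of squared differences under averaging appears in [11], and Nedić and Liu [12, Lemma 3] bound it along a path for consensus dynamics. Our Lemma 2 applies that idea to a graph whose vertices are agent–time pairs. Lemma 3 is the Taylor estimate of [6]. Absorbing the bias into the squared error is standard in zeroth-order optimization [13]; see also [6]. Our contribution is to combine these tools so that the separate consensus analysis disappears. Every step is proved below.

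Section 2 describes the setting, and Section 3 states and proves the theorem. Section 4 justifies the corrections to the printed statement, and Section 5 concludes.

**Notations:** We write $[T]=\{0,\dots,T\}$, and $\|\cdot\|$ for the Euclidean or operator norm. The matrix $P\in\mathbb R^{M\times M}$ is symmetric positive definite, and $\|u\|_P^2=u^{\mathsf T}Pu$. With $n$ agents, we put $\sigma=\lambda_{\min}(P)$ and $L=n\lambda_{\max}(P)$.

## 2 Problem Formulation

### 2.1 Basic Graph Theory

At time $t$, the agents $\mathcal V=\{1,\dots,n\}$ communicate along a set $\mathcal E(t)$ of directed edges that contains all self-loops. The weights satisfy $x_{ij}(t)\ge l>0$ if $(j,i)\in\mathcal E(t)$, and $x_{ij}(t)=0$ otherwise.

**Assumption 1** Each matrix $(x_{ij}(t))$ is doubly stochastic. There is an integer $G\ge1$ such that the digraph with edge set $\bigcup_{s=mG}^{(m+1)G-1}\mathcal E(s)$ is strongly connected for every integer $m\ge0$.

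### 2.2 Online Distributed Pseudoconvex Optimization

The cost of agent $i$ at time $t$ is a twice differentiable function $g_i^t(\mu)=\mathbb E[F_i^t(\mu;\zeta_{i,t})]$, where $\zeta_{i,t}$ is noise. The network seeks to minimize $g^t=\sum_i g_i^t$ over $\Lambda\subset\mathbb R^M$. The costs and graphs are deterministic.

**Assumption 2** The set $\Lambda$ is nonempty, compact and convex.

Let $\kappa$ be the diameter of $\Lambda$ and $K=\max_{\mu\in\Lambda}\|\mu\|$, so that $\kappa\le2K$.

**Assumption 3** There is a constant $o>0$ such that, for all $t$ and all $p,q\in\Lambda$,

$$\langle\nabla g^t(p),q-p\rangle\ge0\quad\Longrightarrow\quad\langle\nabla g^t(q),q-p\rangle\ge o\|q-p\|^2 .$$

Let $\mu^*(t)$ minimize $g^t$ on $\Lambda$. By first-order optimality, the premise holds at $p=\mu^*(t)$. Hence

$$\langle\nabla g^t(q),q-\mu^*(t)\rangle\ge o\|q-\mu^*(t)\|^2,\qquad q\in\Lambda. \tag{1}$$

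If agent $k$ has states $\mu_k(t)$, its dynamic regret and the path length of the minimizers are

$$R_k^d(T)=\sum_{t=0}^T\big(g^t(\mu_k(t))-g^t(\mu^*(t))\big),\qquad \Gamma_T=\sum_{t=0}^T\|\mu^*(t+1)-\mu^*(t)\| .$$

### 2.3 Online Distributed Algorithm

Let $\theta(t)$ and $\delta(t)$ be positive and non-increasing. Starting from $\mu_i(0)\in\Lambda$, the algorithm of [8] is

$$\begin{aligned}
\hat h_i(t)&=\frac{v_{i,t}\,F_i^t(\mu_i(t)+\delta(t)v_{i,t};\zeta_{i,t})}{\delta(t)},\qquad z_i(t)=\sum_jx_{ij}(t)\mu_j(t),\\
\mu_i(t+1)&=\arg\min_{\mu\in\Lambda}\big\{\mu^{\mathsf T}P\mu+\langle\theta(t)\hat h_i(t)-2Pz_i(t),\mu\rangle\big\}.
\end{aligned}\tag{2}$$

As in [6], from which [8] takes the estimator and its bias bound, $v_{i,t}\in[-V,V]^M$ has mean zero and identity covariance. The perturbation $v_{i,t}$, the noise $\zeta_{i,t}$ and the history before round $t$ are independent. We write $\mathbb E_t$ for expectation given this history, which determines all the states $\mu_j(t)$.

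**Assumption 4** On the query region $\Lambda+[-\delta(0)V,\delta(0)V]^M$, we have $|F_i^t|\le C_1$ and $\|\nabla^2g_i^t\|\le\sigma_1$. On $\Lambda$, we have $\|\nabla g_i^t\|\le\delta_1$.

**Remark 1** These are the hypotheses used in the proof of [8]. There, the bounds $C_1$ and $\sigma_1$ are stated on $\Lambda$ but applied to the perturbed queries. The conclusion of Assumption 3 is printed with $p-q$ but used with the sign above. The regret is defined with $g_k^t$ in [8, (5)] and with $g^t$ in [8, (35)], and our proof covers both versions.

## 3 Main Results

Put $H=\sqrt M\,VC_1$ and $b=\frac12M^{3/2}V\sigma_1$.

**Theorem 1** *Let Assumptions 1–4 hold, and let $\theta(t)=\alpha(t+1)^{-2/3}$ and $\delta(t)=\beta(t+1)^{-1/6}$ with $\alpha,\beta>0$. Then, for every $k\in\mathcal V$ and $T\ge1$,*

$$\mathbb E[R_k^d(T)]\le n\delta_1\sqrt{Q_0+\frac{4\kappa L\Gamma_T}{o\alpha}}\;(T+1)^{5/6}, \tag{3}$$

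*where*

$$Q_0=\frac{4L\kappa^2}{o\alpha}+\frac{3n^2b^2\beta^2}{2o^2}+\frac{3n^3G^2\alpha}{ol\sigma}\Big(\kappa\sigma_1+\frac H\beta\Big)^2 .$$

*In particular, for any $Q\ge Q_0/\ln(T+1)$, and so for the constant $Q=Q_0/\ln2$,*

$$\mathbb E[R_k^d(T)]\le n\delta_1\sqrt{Q+\frac{16KL\Gamma_T}{o\alpha\ln2}}\;(T+1)^{5/6}\sqrt{\ln(T+1)} . \tag{4}$$

**Remark 2** Inequality (4) is the bound of [8, Theorem 1]. It differs in three places from the text available to us, and Section 4 shows that the printed version fails in each.

(a) The exponents of $(\theta,\delta)$ are printed as $(2/3,1/3)$ in the statement and $(1/3,1/6)$ in the proof. The computations [8, (28), (29)] use $(\theta/\delta)^2\propto(t+1)^{-1}$ and $\theta\delta\propto(t+1)^{-5/6}$. These relations force the pair $(2/3,1/6)$ used here.

(b) The value of $Q$ printed in [8] is not valid for all $\beta$ and $T$. Theorem 1 does give (4) with that value as soon as $\ln(T+1)\ge Q_0/Q$.

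(c) The time factor belongs outside the first square root, as it is in [8, (34) and Remark 3].

The proof uses three quantities:

$$A_t=\sum_i\langle\hat h_i(t),\mu_i(t+1)-\mu^*(t)\rangle,\qquad W_t=\sum_{i,j}x_{ij}(t)\|\mu_i(t+1)-\mu_j(t)\|_P^2,$$

and the diameter $r_t$ of the set $\{\mu_i(t),\mu_i(t+1):i\in\mathcal V\}$. The first two lemmas hold on every sample path.

**Lemma 1** *Under Assumptions 1 and 2,*

$$\sum_{t=0}^T\Big(A_t+\frac{W_t}{\theta(t)}\Big)\le\frac{L\kappa^2+2L\kappa\Gamma_T}{\theta(T)} .$$

**Proof** The rows of the weight matrix sum to one, so the objective in (2) differs by a constant from

$$\Phi_i(\mu)=\sum_jx_{ij}(t)\|\mu-\mu_j(t)\|_P^2+\theta(t)\langle\hat h_i(t),\mu\rangle .$$

Expand this quadratic around its minimizer $\mu_i(t+1)$ on $\Lambda$. The linear term is nonnegative on $\Lambda$, and therefore

$$\Phi_i(\mu^*(t))\ge\Phi_i(\mu_i(t+1))+\|\mu_i(t+1)-\mu^*(t)\|_P^2 .$$

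Let $D_t=\sum_i\|\mu_i(t)-\mu^*(t)\|_P^2\in[0,L\kappa^2]$. Summing over $i$, and using that the columns sum to one, gives

$$\theta(t)A_t+W_t\le D_t-\sum_i\|\mu_i(t+1)-\mu^*(t)\|_P^2\le D_t-D_{t+1}+2L\kappa\|\mu^*(t+1)-\mu^*(t)\| .$$

The last step holds because $u\mapsto\sum_i\|\mu_i(t+1)-u\|_P^2$ is $2L\kappa$-Lipschitz on $\Lambda$. Now divide by $\theta(t)$ and sum over $t$. The claim follows from $\theta(t)\ge\theta(T)$ and

$$\sum_{t=0}^T\frac{D_t-D_{t+1}}{\theta(t)}\le\frac{D_0}{\theta(0)}+\sum_{t=1}^TD_t\Big(\frac1{\theta(t)}-\frac1{\theta(t-1)}\Big)\le\frac{L\kappa^2}{\theta(T)}.\qquad\blacksquare \tag{5}$$

Next we show that the terms $W_t$ control the disagreement.

**Lemma 2** *Under Assumptions 1 and 2, with $\rho=l\sigma/(4nG^2)$,*

$$\sum_{t=0}^T\frac{\rho r_t^2}{\theta(t)}\le\sum_{t=0}^T\frac{W_t}{\theta(t)}+\frac{L\kappa^2}{\theta(T)} .$$

**Proof** Fix $t$. Form an undirected graph on the $2nG$ pairs $(i,s)$ with $i\in\mathcal V$ and $t\le s\le t+2G-1$, joining $(j,s)$ to $(i,s+1)$ whenever $(j,i)\in\mathcal E(s)$. The self-loops link all copies of each agent, and the times $t,\dots,t+2G-2$ contain a full block from Assumption 1. So this graph is connected, and any two vertices are joined by a path of fewer than $2nG$ distinct edges.

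The edge from $(j,s)$ to $(i,s+1)$ contributes at least $l\sigma\|\mu_i(s+1)-\mu_j(s)\|^2$ to $W_s$. The triangle and Cauchy–Schwarz inequalities along the path give

$$r_t^2\le\frac{2nG}{l\sigma}\sum_{s=t}^{t+2G-2}W_s,\qquad\text{and hence}\qquad\frac{\rho r_t^2}{\theta(t)}\le\frac1{2G}\sum_{s=t}^{t+2G-2}\frac{W_s}{\theta(s)},$$

since $\theta$ is non-increasing. Sum this over those $t\in[T]$ with $t+2G-2\le T$. Each $s$ is counted fewer than $2G$ times. Fewer than $2G$ values of $t$ remain, and together they contribute at most $2G\rho\kappa^2/\theta(T)\le L\kappa^2/\theta(T)$. $\blacksquare$

The last lemma concerns the estimator.

**Lemma 3** *Under Assumptions 2 and 4, $\|\hat h_i(t)\|\le H/\delta(t)$ and $\|\mathbb E_t\hat h_i(t)-\nabla g_i^t(\mu_i(t))\|\le b\,\delta(t)$.*

**Proof** We drop the indices. The first bound follows from $\|v\|\le\sqrt MV$. Averaging over the noise gives $\mathbb E_t\hat h=\mathbb E_t[v\,g(\mu+\delta v)]/\delta$. By Taylor's formula,

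$$g(\mu+\delta v)=g(\mu)+\delta v^{\mathsf T}\nabla g(\mu)+\varepsilon,\qquad|\varepsilon|\le\tfrac12\sigma_1\delta^2\|v\|^2 .$$

The second bound now follows from $\mathbb Ev=0$, $\mathbb E[vv^{\mathsf T}]=I$ and $\mathbb E\|v\|^3\le\sqrt MV\,\mathbb E\|v\|^2=M^{3/2}V$. $\blacksquare$

**Proof of Theorem 1** Lemmas 1 and 2 together give

$$\sum_{t=0}^T\Big(A_t+\frac{\rho r_t^2}{\theta(t)}\Big)\le\frac{2L\kappa(\kappa+\Gamma_T)}{\theta(T)} . \tag{6}$$

We bound the expectation of each summand from below. Let $e_t=\|\mu_k(t)-\mu^*(t)\|\le\kappa$. All the points $\mu_i(t)$ and $\mu_i(t+1)$ lie within $r_t$ of $\mu_k(t)$. By Lemma 3 and the Hessian bound,

$$A_t\ge\Big\langle\sum_i\hat h_i(t),\,\mu_k(t)-\mu^*(t)\Big\rangle-\frac{nHr_t}{\delta(t)},\qquad\Big\|\sum_i\mathbb E_t\hat h_i(t)-\nabla g^t(\mu_k(t))\Big\|\le nb\,\delta(t)+n\sigma_1r_t .$$

The vector $\mu_k(t)-\mu^*(t)$ is determined by the history. Thus the expectation of the inner product is unchanged when $\hat h_i(t)$ is replaced by $\mathbb E_t\hat h_i(t)$. Put $c_t=n(\kappa\sigma_1+H/\delta(t))$. Applying (1) and then completing two squares, we get

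$$\begin{aligned}
\mathbb E\Big[A_t+\frac{\rho r_t^2}{\theta(t)}\Big]&\ge\mathbb E\Big[oe_t^2-nb\,\delta(t)e_t+\frac{\rho r_t^2}{\theta(t)}-c_tr_t\Big]\\
&\ge\frac o2\,\mathbb E[e_t^2]-\frac{n^2b^2\delta(t)^2}{2o}-\frac{c_t^2\theta(t)}{4\rho}.
\end{aligned}\tag{7}$$

For the chosen step sizes, each of the two subtracted terms is at most $(t+1)^{-1/3}$ times its value at $t=0$. Also $\sum_{t=0}^T(t+1)^{-1/3}\le\frac32(T+1)^{2/3}$. So (6) and (7) yield

$$\sum_{t=0}^T\mathbb E[e_t^2]\le\Big(\frac{4L\kappa(\kappa+\Gamma_T)}{o\alpha}+\frac{3n^2b^2\beta^2}{2o^2}+\frac{3c_0^2\alpha}{4o\rho}\Big)(T+1)^{2/3}=\Big(Q_0+\frac{4\kappa L\Gamma_T}{o\alpha}\Big)(T+1)^{2/3}.$$

Both $g^t$ and $g_k^t$ are $n\delta_1$-Lipschitz on $\Lambda$. For either version of the regret, the Cauchy–Schwarz inequality therefore gives

$$\mathbb E[R_k^d(T)]\le n\delta_1\sum_{t=0}^T\mathbb E[e_t]\le n\delta_1\Big((T+1)\sum_{t=0}^T\mathbb E[e_t^2]\Big)^{1/2}.$$

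This proves (3). Inequality (4) follows from $\kappa\le2K$ and $\ln(T+1)\ge\ln2$. $\blacksquare$

**Remark 3** The factor $e_t$ must be kept in the bias term of (7). In [8, (29)] the corresponding distance is replaced by $\kappa$. This leaves a term of order $T^{5/6}$ in the sum of squared errors [8, (30)], which gives a regret bound only of order $T^{11/12}$. Completing the square closes this gap.

## 4 An Example

This section justifies Remark 2 and plays no part in the proof of Theorem 1.

Take $n=M=1$, $\Lambda=[-1,1]$, $P=\frac12$, $\mu(0)=1$ and $F^t(\mu;\zeta)=g^t(\mu)=2-\cos\mu$. Let the perturbations be independent uniform signs. Assumptions 1–4 hold for every $\beta$, with $o=\cos1$, $C_1=3$ and $\sigma_1=1$. Here $\mu^*(t)=0$, $\Gamma_T=0$ and $R^d(T)=\sum_{t=0}^T(1-\cos\mu(t))$. The state $\mu(t+1)$ is the projection of $\mu(t)-\theta(t)\hat h(t)$ onto $[-1,1]$.

**(a) Both printed pairs of exponents give linear regret.** Let $\alpha=\beta=1$. For either pair, $\theta(t)=\delta(t)^2=(t+1)^{-a}$ with $0<a<1$. Omitting the time index, the point to be projected is

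$$w=\mu-\delta\sin\delta\sin\mu-v\delta(2-\cos\mu\cos\delta).$$

Projection cannot increase $\cos(\pi w)$, because $\cos(\pm\pi)=-1$. Averaging over $v$ and expanding in $\delta$ gives, uniformly on $\Lambda$,

$$\begin{aligned}
\mathbb E_t\cos(\pi\mu(t+1))&\le\cos\big(\pi(\mu-\delta\sin\delta\sin\mu)\big)\cos\big(\pi\delta(2-\cos\mu\cos\delta)\big)\\
&=\cos(\pi\mu)+\theta\psi(\mu)+O(\theta^2),
\end{aligned}$$

where $\psi(\mu)=\pi\sin\mu\sin(\pi\mu)-\frac{\pi^2}2(2-\cos\mu)^2\cos(\pi\mu)$. The function $\psi$ is smooth and even, with $\psi(0)=-\pi^2/2$. Hence $\psi(\mu)\le-\pi^2/2+C(1-\cos\mu)$ on $\Lambda$ for some $C>0$.

Take expectations, divide by $\theta(t)$, and sum as in (5), with $1+\mathbb E\cos(\pi\mu(t))\in[0,2]$ in place of $D_t$. We obtain

$$C\,\mathbb E[R^d(T)]\ge\frac{\pi^2}2(T+1)-2(T+1)^a-O\big((T+1)^{1-a}\big).$$

**(b) The printed constant cannot hold for all $\beta$ and $T$.** Use the step sizes of Theorem 1 and fix $\alpha$. Every step has length at most $3\alpha/\beta$. For fixed $T$, the expected regret therefore tends to $(1-\cos1)(T+1)$ as $\beta\to\infty$. The constant $Q$ printed in [8] is non-increasing in $\beta$, so it would give a single sublinear bound for all $\beta\ge1$. Taking first $T$ and then $\beta$ large contradicts that bound.

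**(c) The time factor cannot multiply $\Gamma_T$ alone.** That reading would make the expected regret bounded when $\Gamma_T=0$. Use the step sizes of Theorem 1 with $\alpha=\beta=1$. Since $F^t\ge1$, step $t$ either ends at $\pm1$ or has length at least $(t+1)^{-1/2}$. In both cases $\mu(t)^2+\mu(t+1)^2\ge\frac1{2(t+1)}$. As $1-\cos\mu\ge\mu^2/4$ on $\Lambda$, the regret diverges.

## 5 Conclusions

The regret bound of [8], with the necessary corrections, follows from a three-point inequality, a path estimate and Taylor's formula. The proof needs no mixing theorem, and the network enters the constant only through $n$, $G$ and $l$. The resulting bound has no logarithmic factor, so the expected dynamic regret is sublinear whenever $\Gamma_T/T^{1/3}\to0$.
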